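# LIMIT CYCLES OF THE RELAXATION METHOD FOR INFEASIBLE NETWORK FLOW PROBLEMS WITH STRICTLY CONVEX ARC COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dual Gauss–Seidel method of Bertsekas, Hosein and Tseng, with shortest exact steps in cyclic order, on networks where each node can be balanced separately but no feasible flow need exist. If every finite capacity bound is reached at a finite tension, the flows approach a limit cycle. With $n$ nodes its period is at most $2^n$ sweeps. Even for quadratic costs with capacity bounds, the period can be exponential in $n$ and the limit is PSPACE-hard to predict. Long periods are caused by breakpoints of the costs. If no arc with variable flow has a breakpoint, the limit cycle is unique and lasts one sweep, while every nondegenerate cost function with a breakpoint produces all periods on suitable networks. A network that mixes the two kinds of arcs need not approach any cycle.

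**Key words.** network flow, relaxation methods, infeasibility, limit cycles

## 1. Introduction

Let a directed graph have nodes $1,\dots,n$ and arc set $A$. Parallel arcs are allowed and loops are not. The incidence coefficient $e_{ij}$ is $1$ if arc $j$ leaves node $i$, is $-1$ if it enters $i$, and is $0$ otherwise. The problem treated by Bertsekas, Hosein and Tseng [1] is

$$\text{minimize }\sum_{j\in A}f_j(x_j)\quad\text{subject to }\sum_{j\in A}e_{ij}x_j=0,\quad i=1,\dots,n. \tag{1}$$

As in [1, § 2], each $f_j:R\to(-\infty,+\infty]$ is lower semicontinuous and strictly convex, and has a real valued conjugate $g_j$.

We call $\varphi_j=\nabla g_j$ the *characteristic* of arc $j$. It is continuous and nondecreasing, and every such function is the characteristic of some cost. Its limits at $-\infty$ and $+\infty$ are the *capacity bounds* $l_j$ and $c_j$, which may be infinite. An arc with $l_j=c_j$ is called *fixed*; such arcs represent supplies and demands. A *breakpoint* of $f_j$ is a point, possibly a capacity bound, at which $f_j$ has more than one subgradient. Thus $f_j$ has no breakpoint exactly when $\varphi_j$ is strictly increasing.

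A price vector $p\in R^n$ gives an arc $j$ from $i$ to $k$ the tension $t_j(p)=p_i-p_k$ and the flow $\varphi_j(t_j(p))$. The *deficit* of node $i$ is

$$d_i(p)=\sum_{j\in A}e_{ij}\varphi_j(t_j(p)).$$

It is nondecreasing in $p_i$ and nonincreasing in the other prices. We do not assume that (1) is feasible. We only require, throughout the paper, that the method can be carried out.

*Assumption A.* For every node $i$ there is a price vector at which $d_i$ vanishes.

By monotonicity and continuity, $d_i$ can then be made zero from any $p$ by changing $p_i$ alone. To *relax* node $i$ is to do this with the smallest possible change; this is exact line minimization under condition (19) of [1]. A *sweep* relaxes nodes $1,\dots,n$ in this order and defines a map $T$ on price vectors.

We put $p^m=T^mp^0$ and write $x^{m,i}$ for the flow vector just after node $i$ is relaxed in sweep $m$. The flows *approach a cycle of period $L$* if $x^{m,i}-\bar x^{m,i}\to0$ for all $i$, where the sequence $(\bar x^{m,1},\dots,\bar x^{m,n})$ has least period $L$ in $m$.

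When (1) is feasible the flows converge to the optimum [1, Prop. 2.4]. The proof needs a lower bound on the dual cost, which feasibility provides. The proof that the flows stay bounded [1, Prop. 2.2] makes no use of feasibility. We ask what this bounded sequence does when it has no optimum to converge to, and in particular what the effect is of the nondifferentiable costs that [1] admits.

The known cases suggest a cycle of period one.

- For quadratic costs without bounds the method is Kaczmarz's, and such a cycle is approached [2]. Cyclic orthogonal projections onto arbitrary closed convex sets cannot have a longer period [3]; see the survey [4].
- For entropy costs on a bipartite graph, with one side relaxed before the other, the method is Sinkhorn's algorithm. Convergence to a cycle of period one is due to Gietl and Reffel [5]. The cycle is determined by convex programs, and its structure and rate of approach are studied in [6]–[9].
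- For the primal-dual hybrid gradient method on an infeasible quadratic program, the iterates converge once a linear drift is removed [10].

We know of no published result for general networks with general strictly convex costs.

The answer turns out to depend on the breakpoints. In § 2 we treat arcs that reach their finite capacity bounds at finite tensions. This covers the standard case of a real valued strictly convex function restricted to a bounded interval. We show that the prices drift at a velocity that does not depend on $p^0$, and that the flows approach a cycle of period at most $\binom{n}{\lfloor n/2\rfloor}$. In § 3 we show that if only fixed arcs have breakpoints, the cycle has period one and does not depend on $p^0$. This extends the convergence theorem for Sinkhorn's algorithm to all such costs on all networks.

In § 4 we show that breakpoints change the behavior completely. The dual cost couples the two ends of an arc symmetrically, yet under a steady drift an arc with a breakpoint can carry information in one direction only. The method can therefore run circuits. From this we obtain every period from any nondegenerate cost with a breakpoint, and exponential periods and PSPACE-hardness for quadratic costs with bounds. We also give an example with no limit cycle, in which the two kinds of arcs are mixed.

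Several tools come from earlier work. Monotonicity of the relaxation map is used in [11], and the passage from monotonicity to nonexpansiveness is due to Crandall and Tartar [12]. The vanishing discount argument of Proposition 2.2 is modeled on Kohlberg's [13], whose theorem gives the invariant half-line when $T$ is piecewise affine. Long periods are known for abstract maps built from minima and maxima [14], and circuit simulation is an established way to prove that an optimization method is hard to predict [15]. The new point in § 4 is that exact coordinate descent on a convex network dual can perform such a simulation. A different obstruction to describing limit cycles by optimization problems is given in [16].

## 2. Arcs that reach their capacity bounds

We use the maximum norm $\|\cdot\|$. A map of $R^n$ into itself is called *topical* if it preserves the coordinatewise order and commutes with the addition of a common constant to all coordinates. The main result of this section needs the following hypothesis.

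*Assumption B.* Each $\varphi_j$ attains $l_j$ if $l_j$ is finite, and attains $c_j$ if $c_j$ is finite.

We begin with two preliminary results, in which Assumption B is used only where stated.

**PROPOSITION 2.1.** *The map $T$ is topical and nonexpansive. The sequences $\{p^{m+1}-p^m\}$ and $\{x^{m,i}\}$ are bounded.*

*Proof.* With the other prices held fixed, let $a$ be the infimum of the values of $p_i$ with $d_i\ge0$, and let $b$ be the supremum of those with $d_i\le0$. Both are nondecreasing in the other prices, and relaxation replaces $p_i$ by $\max\{a,\min\{p_i,b\}\}$. Since deficits depend only on price differences, each relaxation is topical, and so is $T$. Applying $T$ to the inequalities $p'-\|p-p'\|\le p\le p'+\|p-p'\|$ shows that $T$ is nonexpansive. Hence $\|p^{m+1}-p^m\|$ is nonincreasing.

As observed in [1], $\sum_i|d_i|$ never increases: a relaxation removes the deficit of one node and distributes it, with the same sign, over the others. Let $x,x'$ be the flows of two price vectors, with deficits $d,d'$. Decompose $x-x'$ conformally into paths and cycles. On a cycle of this decomposition, the difference of the two tension vectors would be positive on forward arcs and negative on backward arcs, which is impossible. So only paths occur, and $|x_j-x'_j|\le\frac12\sum_i|d_i-d_i'|$. The flows are therefore bounded. QED

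For $v\in R^n$ write $v^{(i)}=(v_1,\dots,v_i,0,\dots,0)$. Given an ordered partition of the nodes into *classes*, call an arc *inner* if its ends lie in one class and *outer* otherwise. For an outer arc put $\hat x_j=l_j$ if it leaves the lower of its two classes, and $\hat x_j=c_j$ if it leaves the higher.

**PROPOSITION 2.2.** *There are an ordered partition and vectors $u,v$ such that $v$ is constant on classes and nondecreasing from class to class, all $\hat x_j$ are finite, and*

$$\sum_{j\text{ inner}}e_{ij}\varphi_j\big(t_j(u+v^{(i)})\big)+\sum_{j\text{ outer}}e_{ij}\hat x_j=0,\qquad i=1,\dots,n. \tag{2}$$

*Under Assumption B, $u$ can be chosen so that*

$$T(u+mv)=u+(m+1)v,\qquad m=0,1,\dots, \tag{3}$$

*and each outer arc carries $\hat x_j$ throughout these sweeps.*

*Proof.* For $\alpha>0$ the contraction $T/(1+\alpha)$ has a fixed point $w^\alpha$, so $Tw^\alpha=w^\alpha+\alpha w^\alpha$. With $\beta=\|T0\|$ we have $(1+\alpha)\|w^\alpha\|\le\|w^\alpha\|+\beta$, that is, $\|\alpha w^\alpha\|\le\beta$.

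Let $\alpha\to0$ along a sequence for which $\alpha w^\alpha$ converges to some $v$ and every difference $w_i^\alpha-w_k^\alpha$ converges in $[-\infty,+\infty]$. Put $i$ and $k$ in the same class if this limit is finite, and put $i$ in a lower class than $k$ if it is $-\infty$. Then $v$ has the stated properties. Choose $u$ so that $u_i-u_k=\lim(w^\alpha_i-w^\alpha_k)$ within each class.

The sweep from $w^\alpha$ gives

$$d_i\big(w^\alpha+(\alpha w^\alpha)^{(i)}\big)=0. \tag{4}$$

In (4) the flow of an inner arc tends to the value appearing in (2), and the flow of an outer arc tends to $\hat x_j$. Suppose some $\hat x_j$ is infinite. Among such arcs take one whose lower end $i$ lies in the lowest possible class. The arcs joining $i$ to lower classes then have finite limits. Each arc joining $i$ to a higher class contributes $l_j$ or $-c_j$ in the limit. None of these contributions is $+\infty$ and one is $-\infty$, which contradicts (4). So all $\hat x_j$ are finite and (2) follows.

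Under Assumption B there is a $\tau>0$ such that an outer arc carries $\hat x_j$ whenever the price of its end in the higher class exceeds that of its other end by at least $\tau$. Let $\Omega$ be the open set of all $p$ with $p_k-p_i>\tau+2\beta$ whenever $k$ is in a higher class than $i$. Eventually $w^\alpha\in\Omega$.

Let $w\in\Omega$ differ from such a $w^\alpha$ by a vector that is constant on classes. Apply to $w$ the price changes of the sweep from $w^\alpha$. Each has size at most $\beta$, so all arc flows agree with those of that sweep at every intermediate point. Hence $Tw=w+\alpha w^\alpha$.

Now add a constant to $u$ on each class so that $u\in\Omega$. This does not affect (2). Each $u+mv$ lies in $\Omega$ and is a limit of vectors $w$ of the kind just described. Continuity of $T$ gives (3), and the claim about outer arcs follows from $\|v\|\le\beta$. QED

We will use the following theorem: *if a topical map of $R^n$ has a fixed point, then each of its orbits converges to a periodic orbit, of period at most $\binom n{\lfloor n/2\rfloor}$.* The convergence is due to Weller and Sine (see [17] and [18, Chap. 4]), and the bound to Lemmens and Scheutzow [14].

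For a node set $S$ let

$$C(S)=\sum_{j\text{ leaving }S}l_j-\sum_{j\text{ entering }S}c_j .$$

Every flow within the capacity bounds has $\sum_{i\in S}d_i\ge C(S)$, so a set with $C(S)>0$ certifies infeasibility.

**PROPOSITION 2.3.** *Let Assumptions A and B hold, and let $v$ be as in Proposition 2.2.*

(a) *For every $p^0$, the sequence $p^m-mv$ approaches a periodic sequence and the flows approach a cycle. Both periods are at most $\binom n{\lfloor n/2\rfloor}$.*

(b) *The set $S=\{i\mid v_i<0\}$ maximizes $C$.*

*Proof.* (a) Put $T_m(z)=T(z+mv)-(m+1)v$. Each $T_m$ is topical, and by (3) it fixes $u$.

Let $\|z-u\|\le\rho$. Every price vector met in the sweep from $z+mv$ lies within $\rho+\|v\|$ of $u+mv$. So there is an $m(\rho)$ such that, for $m\ge m(\rho)$, every arc whose ends have different values of $v$ carries $\hat x_j$ throughout that sweep. The tensions of the remaining arcs do not change when a multiple of $v$ is added to the prices. It follows that $T_m(z)$ is independent of $m$ for $m\ge m(\rho)$.

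Thus $\hat T=\lim_m T_m$ is defined on all of $R^n$, is topical, and fixes $u$. The vectors $z^m=p^m-mv$ satisfy $\|z^m-u\|\le\|p^0-u\|$, so $z^{m+1}=\hat Tz^m$ for all large $m$. The theorem quoted above now applies to $\{z^m\}$. For large $m$, each $x^{m,i}_j$ is either $\hat x_j$ or a fixed continuous function of $(z^{m-1},z^m)$. This gives the statement about flows.

(b) Consider the sweep from $u$. After node $i$ has been relaxed, its deficit is affected only by nodes of its own class, and each of these moves by $v_i$. At the end of the sweep we therefore have $d_i\ge0$ on $S$ and $d_i\le0$ off $S$. The arcs leaving $S$ carry $l_j$ and those entering $S$ carry $c_j$. So for every $S'$,

$$C(S)=\sum_{i\in S}d_i\ge\sum_{i\in S'}d_i\ge C(S').\qquad\text{QED}$$

## 3. Arc costs without breakpoints

In this section Assumption B is replaced by the following.

*Assumption C.* Every arc is fixed or has a strictly increasing characteristic.

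Capacity bounds may now be approached without being reached, and (3) is not available. We compare the iterates with the solution of (2) by means of a maximum principle.

Fix the classes and the vectors $u,v$ of Proposition 2.2. Two nodes are *neighbors* if they are joined by an arc that is not fixed. A neighbor in a higher (lower) class is an *upper* (*lower*) neighbor. Write $i\preceq k$ if $i=k$ or if some chain of neighbors leads from $i$ to $k$ without ever passing to a lower class. The equivalence classes of $\preceq$ are called *blocks*. A block $K$ is connected, and $v$ has a constant value $v_K$ on it. Also, $i\preceq k$ implies $v_i\le v_k$.

Put $y^m=p^m-u-mv$. When node $i$ is relaxed in sweep $m$, the price of another node $k$ is $p_k^{m'}$, where $m'=m$ if $k<i$ and $m'=m-1$ if $k>i$. Subtract (2) from the equation solved by this relaxation. The fixed arcs cancel, and we obtain

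$$\sum_{j\text{ within the block}}h_{ij}\big(y_i^m-y_k^{m'}\big)+\sum_{j\text{ to upper neighbors}}s_j-\sum_{j\text{ to lower neighbors}}s_j=0. \tag{5}$$

The sums run over the arcs at $i$ that are not fixed, and $k$ is the other end of $j$. Each $h_{ij}$ is continuous and strictly increasing, with $h_{ij}(0)=0$. The *slack* $s_j=|x^{m,i}_j-\hat x_j|$ is a function of the price of the lower end minus the price of the upper end. This function is positive, continuous and increasing, and it tends to $0$ at $-\infty$.

Given a sequence $m_\nu\to\infty$ and a node $i_0$, we can pass to a subsequence along which

$$\pi_k^m=\lim_\nu\big(p_k^{m_\nu+m}-p_{i_0}^{m_\nu}\big)$$

exists in $[-\infty,+\infty]$ for all nodes $k$ and all integers $m$. We call $\pi$ a *limit trajectory anchored at $i_0$*. Since the increments are bounded, each node is finite for all $m$, at $+\infty$ for all $m$, or at $-\infty$ for all $m$. Since the flows are bounded, (5) passes to the limit at every finite node, with $y^m=\pi^m-u-mv$ and with $h_{ij}$ and $s_j$ extended by their limits at infinity.

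**PROPOSITION 3.1.** *In a limit trajectory, let $K$ be a block with a finite node and no node at $+\infty$, and let all lower neighbors of its nodes be at $-\infty$.*

(a) *If $|K|=1$, all its upper neighbors are at $+\infty$.*

(b) *If $|K|\ge2$, then $Y^m=\max_{i\in K}y_i^m$ is nonincreasing in $m$. If moreover $Y^m$ has a finite limit $\bar Y$ as $m\to-\infty$, then, as $m\to-\infty$, we have $y^m_i\to\bar Y$ for all $i\in K$, and $\pi_k^m-mv_K\to+\infty$ for every upper neighbor $k$.*

*The same statements hold with up and down interchanged.*

*Proof.* At a finite node of $K$ the last sum in (5) vanishes. If $|K|=1$ the first sum is empty, so all upper slacks are zero. This gives (a).

If $|K|\ge2$, the first sum is nonempty and nonpositive, so $y_i^m\le y_k^{m'}$ for some $k\in K$. Thus no relaxation raises the maximum over $K$, and $Y^m\le Y^{m-1}$.

Let $\bar Y$ be finite. Say that $i\in K$ is *high* along a sequence $\mu\to-\infty$ if $y_i^\mu\to\bar Y$. All values of $y$ on $K$ are at most $\bar Y$, so for such a node every term of (5) has a nonnegative lower limit. Hence every term tends to zero. In particular each neighbor $k\in K$ is high along $\mu$ if $k<i$, and along $\mu-1$ if $k>i$.

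Apply this fact from $i$ to $k$ and back to $i$, and once more to $k$ if $k<i$. We find that $i$ and all its neighbors in $K$ are high along $\mu-1$. Since $K$ is connected, all its nodes are high along $\mu-n$.

Any sequence $\mu\to-\infty$ has a subsequence along which one node attains $Y^{\mu+n}$. All nodes of $K$ are high along this subsequence. Therefore $y_i^m\to\bar Y$ for all $i\in K$. The upper slacks then tend to zero, which is the last assertion of (b). The interchanged statements are proved in the same way. QED

We now measure how far the prices are from respecting the order $\preceq$ by

$$\Lambda^m=\max\{p_i^m-p_k^m\mid i\preceq k\}.$$

**PROPOSITION 3.2.** *Let $i\preceq k$, let $m_\nu\to\infty$, and put $\Delta_\nu=p_i^{m_\nu}-p_k^{m_\nu}$. Suppose that $\Lambda^{m_\nu}-\Delta_\nu$ is bounded, and that either $\Delta_\nu\to+\infty$ or $i$ and $k$ lie in different blocks. Then for every $H$ there is an $m<0$ such that $\Lambda^{m_\nu+m}>\Delta_\nu+H$ for infinitely many $\nu$.*

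*Proof.* Along a common subsequence form limit trajectories $\pi$, anchored at $i$, and $\tilde\pi$, anchored at $k$. Because $\Lambda^{m_\nu}-\Delta_\nu$ is bounded, no node $a\preceq k$ is at $+\infty$ in $\pi$, and no node $b\succeq i$ is at $-\infty$ in $\tilde\pi$.

Among the blocks that are $\preceq i$ and contain a node finite in $\pi$, let $K$ be minimal. Proposition 3.1 applies to $K$. We claim that $|K|\ge2$ and that

$$\max_{a\preceq k}\pi_a^m-mv_K\to+\infty\quad\text{as }m\to-\infty. \tag{6}$$

If $k\in K$, then $i$ and $k$ lie in the same block, so $\Delta_\nu\to+\infty$ and $k$ is at $-\infty$ in $\pi$. Then $|K|\ge2$, and Proposition 3.1(b) forces $Y^m\to+\infty$, which gives (6).

If $k\notin K$, a chain from $K$ to $k$ supplies an upper neighbor $a\preceq k$ of $K$. It is not at $+\infty$, so $|K|\ge2$ by Proposition 3.1(a). By part (b), either $Y^m\to+\infty$ or $\pi^m_a-mv_K\to+\infty$. Again (6) holds.

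Symmetrically, let $K'$ be maximal among the blocks that are $\succeq k$ and contain a node finite in $\tilde\pi$. The same reasoning gives $|K'|\ge2$. By the interchanged form of Proposition 3.1(b), the quantity $\min_{b\in K'}\tilde\pi^m_b-mv_{K'}$ is bounded above for $m\le0$.

For $m\le0$ we have $m(v_K-v_{K'})\ge0$. So there are $m<0$, $a\preceq k$ and $b\in K'$ with $\pi_a^m-\tilde\pi_b^m>H$, both terms being finite. Now $a\preceq b$, and along the subsequence

$$p_a^{m_\nu+m}-p_b^{m_\nu+m}-\Delta_\nu\to\pi_a^m-\tilde\pi_b^m.$$

The result follows. QED

**PROPOSITION 3.3.** *Under Assumptions A and C the flows approach a cycle of period one, which is the same for all $p^0$. Namely, $x_j^{m,i}\to\varphi_j(t_j(u+v^{(i)}))$ for inner arcs and $x_j^{m,i}\to\hat x_j$ for outer arcs.*

*Proof.* Suppose $\{\Lambda^m\}$ is unbounded. Choose $m_\nu$ so that $\Lambda^{m_\nu}\to\infty$, each $\Lambda^{m_\nu}$ is at least as large as all earlier values, and one pair $(i,k)$ attains every $\Lambda^{m_\nu}$. Proposition 3.2 with $H=0$ gives a contradiction. So $\{\Lambda^m\}$ is bounded, and in particular price differences within a block are bounded.

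Let $i\preceq k$ lie in different blocks. If $p_i^m-p_k^m$ had a bounded subsequence, Proposition 3.2 would make $\{\Lambda^m\}$ unbounded. Hence $p^m_i-p^m_k\to-\infty$. This proves the assertion for outer arcs.

Finally let $K$ be a block with $|K|\ge2$, and take any limit trajectory anchored in $K$. All nodes of $K$ are finite, its lower neighbors are at $-\infty$, and its upper neighbors are at $+\infty$. By both forms of Proposition 3.1, $\max_Ky^m$ is nonincreasing and $\min_Ky^m$ is nondecreasing. Their difference is bounded, so the maximum has a finite limit as $m\to-\infty$. By Proposition 3.1(b) the difference tends to zero as $m\to-\infty$. Being nonnegative and nonincreasing, it vanishes identically.

Thus $y_i^m$ depends neither on $i\in K$ nor on $m$. Since the limit trajectory was arbitrary, the actual iterates satisfy $y_i^m-y_k^m\to0$ and $y_i^m-y_k^{m-1}\to0$ for all $i,k\in K$. This proves the assertion for inner arcs. QED

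## 4. Arc costs with breakpoints

Let $\sigma$ be a characteristic that has a constant value $\bar\sigma$ on an interval $(V-\rho,V+\rho)$. A *circuit* on nodes $1,\dots,n$ assigns to each node $i$ a number $b_i$ and a finite list of *inputs* $(k,a)$. Here $k\ne i$ is a node and $a$ is a number, called the *offset*. Offsets are zero unless specified.

A *run* of the circuit is a sequence $y^0,y^1,\dots$ in which $y_i^m$ is the unique solution $\xi$ of

$$\sum_{\text{inputs }(k,a)\text{ of }i}\sigma\big(\xi-y_k^{m'}-a\big)=b_i, \tag{7}$$

with $m'$ as in § 3. The run is *narrow* if, for every input $(k,a)$ of every node $i$, the current values satisfy $|y_i-y_k-a|<\rho$ whenever $k$ has just been updated.

In a circuit, a node has no effect on its own inputs. The next result reproduces this in a network.

**PROPOSITION 4.1.** *For every narrow run of a circuit there is a network with $n+2$ nodes, satisfying Assumption A, on which the relaxation method generates*

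$$p_i^m=y_i^m-mV,\qquad i=1,\dots,n.$$

*Each arc is fixed or has a translate of $\sigma$ as its characteristic. The terms of (7) are the flows of arcs leaving $i$ just after $i$ is relaxed.*

*Proof.* For each input $(k,a)$ of $i$ create an arc from $i$ to $k$. Its characteristic is $\sigma(t-a+V)$ if $i<k$, and $\sigma(t-a)$ if $i>k$. If $\kappa_i$ of these arcs enter $i$, add a fixed arc from $i$ to $n+1$ with flow $\kappa_i\bar\sigma-b_i$. Let $W$ be the sum of these fixed flows.

Join $n+1$ to $n+2$ by parallel arcs with characteristic $\sigma$, and if necessary one fixed arc, so that their total flow can equal both $W$ and $0$. This total is $W$ after node $n+1$ is relaxed and $0$ after node $n+2$ is relaxed. The parallel arcs carry equal flows, which therefore repeat in every sweep. These two nodes do not influence the others.

Start from $p_i^0=y_i^0$ for $i\le n$, with the two other prices zero, and argue by induction. When node $i\le n$ is to be relaxed in sweep $m$, try the price $y_i^m-mV$.

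The arc created for an input $(k,a)$ of $i$ then carries $\sigma(y_i^m-y_k^{m'}-a)$, whether $k<i$ or $k>i$. An arc entering $i$, created for an input $(i,a)$ of a node $h$, carries $\sigma(y_h-y_i^m-a+V)$, where $y_h$ is the current value. This holds whether $h<i$ or $h>i$. Since the run is narrow, that flow is $\bar\sigma$, and it remains so under small changes of $p_i$.

So near the trial price, $d_i$ equals the left side of (7) minus $b_i$, with $\xi=p_i+mV$. The trial price is thus an isolated zero of $d_i$, and by monotonicity it is the only zero. This completes the induction and also verifies Assumption A. QED

Translating a characteristic adds a linear term to the cost. The following result is therefore a converse to Proposition 3.3, valid for each single cost function.

**PROPOSITION 4.2.** *Let $f$ be a cost function as in § 1 that has a breakpoint and is finite at more than one point. For every $L\ge2$ there are a network with $L+4$ nodes satisfying Assumption A, and an initial price vector, such that the flows approach a cycle of period $L$. Each arc is fixed or has cost $f$ plus a linear term.*

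*Proof.* The characteristic of $f$ is nonconstant and is constant on some interval. It takes all but countably many of its values only once. Translate it to a function $\sigma$ that takes the value $\sigma(0)$ only at $0$, and let $(V-\rho,V+\rho)$ be an interval on which $\sigma$ is constant.

Choose a small $\eta>0$ such that the values $\sigma(0)+\eta$ and $\sigma(0)-\eta$ are each taken exactly once, at $\xi_1>0$ and $\xi_2<0$ respectively, and such that $\gamma=\xi_1-\xi_2<\rho$.

A node with a single input and $b_i=\sigma(0)$ copies that input. Let node $i$ copy node $i+1$ for $i\le L$, and let node $L+1$ copy node $1$. Each sweep then rotates $(y_2,\dots,y_{L+1})$ by one place. Start with one of these values equal to $\gamma$ and all other values zero.

Give node $L+2$ the inputs $2$ and $3$, with $b_{L+2}=2\sigma(0)$. The unique solution of (7) is $0$ if both inputs are $0$, and is $\xi_1$ otherwise. All values lie in $[0,\gamma]$, so the run is narrow.

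In the network of Proposition 4.1 the flows eventually repeat every $L$ sweeps. Just after node $L+2$ is relaxed, its arc to node $2$ carries $\sigma(0)-\eta$ in exactly one of every $L$ sweeps. So the least period is $L$. QED

From now on $\sigma(t)=\max\{-1,\min\{t,1\}\}$. Its translates correspond to the costs

$$f_j(x_j)=\begin{cases}\tfrac12x_j^2+a_jx_j&\text{if }|x_j|\le1,\\ +\infty&\text{otherwise.}\end{cases} \tag{8}$$

We may take any $V>1$ and $\rho=V-1$, so every bounded run is narrow for a suitable $V$. In Proposition 4.1 we use $|W|+1$ parallel arcs; $W$ will be an integer. Every relaxation then has a unique solution, so the examples do not depend on the rule for breaking ties.

Besides copying, we use two kinds of node.

- A *max gate* has two inputs and $b_i=1$. Let $\alpha,\beta$ be the input values with their offsets added. The unique solution of (7) is $\max\{\alpha,\beta\}$ if $|\alpha-\beta|\ge1$, and $(\alpha+\beta+1)/2$ otherwise. It always lies between $\max\{\alpha,\beta\}$ and $\max\{\alpha,\beta\}+\frac12$.
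- A *min gate* has two inputs and $b_i=-1$. It returns $\min\{\alpha,\beta\}$ if $|\alpha-\beta|\ge1$. It always returns a value between $\min\{\alpha,\beta\}-\frac12$ and $\min\{\alpha,\beta\}$.

Two nodes $o,o'$ that start at zero and copy each other keep the value zero. With offsets they supply any constant.

The gates are inexact at ties, so a Boolean counter cannot simply be transcribed. We avoid ties by giving each bit its own amplitude.

**PROPOSITION 4.3.** *For every $r\ge2$ there is a network with $8r+4$ nodes, satisfying Assumptions A and B, whose flows approach a cycle of period at least $2^{r-1}$ for all $p^0$ in a nonempty open set. Each arc is fixed or has a cost (8), and all data are integers of magnitude $O(r)$.*

*Proof.* We name nodes by their values. For $s=1,\dots,r$, bit $s$ is stored in two nodes with $w_s=-\bar w_s=\pm(r+1-s)$. The bit is $1$ when $w_s>0$. After $o$ and $o'$, a sweep computes the carries

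$$z_1=r+1,\quad\bar z_1=-(r+1),\quad z_{s+1}=\min\{z_s,w_s\},\quad\bar z_{s+1}=\max\{\bar z_s,\bar w_s\}\quad(s<r).$$

It then computes the $4r$ minima, and finally the $2r$ maxima, in

$$w_s\leftarrow\max\big\{\min\{w_s,\bar z_s\},\ \min\{\bar w_s,z_s\}\big\},\qquad \bar w_s\leftarrow\max\big\{\min\{\bar w_s,\bar z_s\},\ \min\{w_s,z_s\}\big\}.$$

This takes $8r+2$ nodes. All nodes other than the $w_s$ and $\bar w_s$ start at zero.

By induction on $s$, we have $\bar z_s=-z_s$ and $|z_s|\ge r+2-s>|w_s|$, and $z_s>0$ exactly when bits $1,\dots,s-1$ all equal $1$. Each of the final maxima compares $-|z_s|$ with $\pm w_s$. So every gate receives two distinct integers and is exact.

The values $w_s$ and $\bar w_s$ are exchanged if $z_s>0$ and are kept otherwise. The circuit is therefore a binary counter modulo $2^r$. All values and offsets have magnitude at most $r+1$, so Proposition 4.1 applies with $V=3r+5$.

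Consider the arc from the gate $\min\{\bar w_r,z_r\}$ to the node $z_r$, just after the gate is relaxed. It carries $-1$ if $z_r>0$ and $0$ otherwise. So it carries $-1$ exactly once in every $2^{r-1}$ sweeps.

Now perturb $p^0$ by at most $1/8$. Each relaxation is nonexpansive, so every later tension, and hence every flow, changes by at most $1/4$. By Proposition 2.3 the perturbed flows approach a cycle. In that cycle the flow just considered is below $-1/2$ exactly once in every $2^{r-1}$ sweeps. The period is thus a multiple of $2^{r-1}$. QED

Together, Propositions 2.3 and 4.3 show that under Assumptions A and B the longest period on $n$ nodes is $2^{\Theta(n)}$. We have not determined the constant in the exponent.

**PROPOSITION 4.4.** *The following problem is PSPACE-hard. We are given a network satisfying Assumption A, with rational data and with each arc fixed or of the form (8), a rational $p^0$, and an arc $j$. It is promised that the flow of $j$ at the end of a sweep is eventually always $0$ or eventually always $1$. We must decide which.*

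*Proof.* We reduce from a standard PSPACE-complete problem. Given a Boolean circuit for a map of $\{0,1\}^r$ into itself and a starting point, decide whether some later iterate has first bit $1$. If this happens at all, it happens within $2^r$ steps.

By storing each bit together with its complement, we may assume that the map is computed by two-input AND and OR gates, and that each new bit is the output of a gate. Let $G$ be the number of gates and stored bits, and put $M=2^rG$. Represent true by $4M$ and false by $0$.

Replace AND by a min gate, and OR by a max gate with both offsets equal to $-\frac12$. After the gates, update each stored bit as the OR of its new value and the node $o$. Gates start at zero. Each update is at most the exact minimum or maximum of its arguments, and falls short of it by at most $\frac12$. This has three consequences.

1. No value ever exceeds its ideal value, which is $0$ or $4M$.
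2. During the first $2^r$ sweeps, every true value is at least $3M$.
3. Stored bits never fall below $-\frac12$, so no value ever falls below $-G$.

Append a node $z'$ that copies $z$, and then a max gate $z$ whose inputs are $z'$ and the first stored bit. Both start at $M$. The value $z$ never decreases, and by the formula for a max gate it never exceeds $4M+1$. If the first bit is never $1$, then $z=M$ forever. Otherwise $z\ge3M$ from some sweep on.

Finally append a max gate with inputs $(z,0)$ and $(o,2M)$, and let $j$ be its arc to $o$. At the end of a sweep this arc carries $\sigma(\max\{z,2M\}-2M)$ whenever $|z-2M|\ge1$. This is always $0$ in the first case and eventually always $1$ in the second.

The run is narrow for some $V=O(M)$. So the network of Proposition 4.1 can be written down in polynomial time. QED

These phenomena also appear as transients of feasible problems. In the last two constructions, replace the characteristic of each fixed arc by one that agrees with it on $[-H,H]$ and has slope $1$ outside. The zero flow becomes feasible, and the first $m$ sweeps are unchanged if $H>2\|p^0\|+2m\|p^1-p^0\|$. So the behavior lasts for exponentially many sweeps with data of polynomial length.

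Our last result shows that Propositions 2.3 and 3.3 have no common extension to all strictly convex costs.

**PROPOSITION 4.5.** *There are a network with seven nodes satisfying Assumption A, and an initial price vector, such that the flow of one arc has a nondegenerate interval of limit points. Two arcs have no breakpoint, and each of the others is fixed or has a cost (8).*

*Proof.* Let nodes $1$ and $2$ copy each other, let nodes $3$ and $4$ copy each other, and let node $5$ have inputs $1$ and $3$ with $b_5=0$. Build the network of Proposition 4.1 with $V=5$. Here $W=6$, and we use eight parallel arcs from $6$ to $7$. Start from $p^0=0$.

Add arcs $(1,6)$ and $(3,6)$. We first prescribe their flows and then construct their characteristics. For real $s\ge1$ put

$$\varepsilon(s)=\frac1{2(s+1)},\qquad\tilde\varepsilon(s)=\varepsilon(s)\Big(1+\tfrac12\cos\log(s+1)\Big).$$

Both functions decrease strictly to zero and are less than $\frac12$. In sweep $m$, let arc $(1,6)$ carry $\varepsilon(m)$ after node $1$ is relaxed, and $\varepsilon(m+\frac12)$ after node $6$ is relaxed. Prescribe the flow of $(3,6)$ in the same way, using $\tilde\varepsilon$.

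By the computation in the proof of Proposition 4.1, the equations of nodes $1,\dots,5$ are then solved by $p_i^m=y_i^m-5m$, where

$$y_1^m=y_2^m=-\sum_{s=1}^m\varepsilon(s),\qquad y_3^m=y_4^m=-\sum_{s=1}^m\tilde\varepsilon(s),\qquad y_5^m=\tfrac12(y_1^m+y_3^m).$$

Indeed, comparison with an integral shows that $y_1^m-y_3^m$ equals $\frac14\sin\log(m+1)$ plus a convergent sequence bounded by $\sqrt2/4$. So $|y^m_1-y^m_3|<1$, and the narrowness condition holds with $\rho=4$. The equations of the last two nodes give

$$p_6^m=p_7^m=p_7^{m-1}+\tfrac18\big(6+\varepsilon(m+\tfrac12)+\tilde\varepsilon(m+\tfrac12)\big).$$

Along these prices, the tension of each added arc decreases strictly at every relaxation of one of its ends, and tends to $-\infty$. Its prescribed flow also decreases strictly. So there is a continuous, strictly increasing characteristic taking the prescribed values at these tensions.

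With these characteristics, each price listed above is the unique solution of its node equation. Hence Assumption A holds and the method generates these prices. Just after node $5$ is relaxed, its arc to node $1$ carries $\frac12(y_3^m-y_1^m)$. The limit points of this sequence fill an interval of length $\frac14$. QED
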